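# Dimension-free attractor bounds for sampled-data systems with quantized actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear plants under periodic sampling and uniform input quantization. The sampled plant is assumed stabilizable and not Schur stable, and size is measured with a nondegenerate Euclidean weight. We construct a static nonlinear feedback and a uniformly globally asymptotically stable (UGAS) attractor of radius at most $4\beta\gamma$. Here $\gamma^2$ is a linear-quadratic cost and $\beta$ is the peak-to-RMS ratio over one sampling period. For single-input plants whose unstable sampled eigenvalues have a product of modulus at least 2, this radius is within a factor $18\beta$ of what any controller can achieve, whatever the plant order $n_p$. For the other single-input plants the factor is at most $14\beta\sqrt{n_p+1}$, and for several inputs it is an explicit plant-dependent number. Examples show that the existing matrix inequality conditions can lose a factor of order $\sqrt{n_p}$ with one input, and an unbounded factor with two. The design algorithm terminates, but polynomial complexity is not claimed.

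## 1. Introduction

A digital actuator holds its output between samples and takes values on a grid. Unless the plant is already stable, the grid rules out asymptotic stabilization of the origin (Delchamps, 1990). One stabilizes a set around the origin instead, and its size measures the quality of the design. Ellipsoidal attractors are obtained by Ferrante et al. (2015) in continuous time and by AlSamadi et al. (2022) in discrete time. Picasso and Bicchi (2005) study small invariant sets, with lower bounds, for single-input discrete-time plants. Azuma and Sugie (2008) optimize linear dynamic quantizers.

The closest work is Ferrante and Tarbouriech (2022), hereafter [FT]; see also the journal version (2024). Theorem 1 of [FT] gives matrix inequalities under which a linear sampled-data gain makes a tube of ellipsoids UGAS. The tube is then shrunk by local optimization. These conditions are only sufficient, and they do not tell how far the tube is from the smallest possible attractor.

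In this paper, we replace the matrix inequalities by a covering condition and compare the result with all controllers. Under Assumption 1 below, we prove the following.

- For any number of inputs, an attractor of radius at most $4\beta\gamma$ exists (Theorem 2). The constant 4 depends neither on the dimensions nor on a decay rate.
- No controller achieves a radius below $4\gamma/c$ (Theorem 3). For one input and an instability of at least one bit per sample, $c=18$. In the other cases $c$ is explicit but depends on the plant.
- On a family of single-input plants, our radius stays below 24, while every attractor certified by [FT] has radius at least $\sqrt{3en_p}-1$. With two inputs, all linear gains can be worse than our feedback by an arbitrary factor.

The upper bound borrows its main idea from the proof of the Komlós conjecture by Guo et al. (2026), namely to symmetrize a density with small directional variation. See also Karingula and Lovett (2026) and, for the role of Fisher information, Smirnov and Vershynin (2026). Related rounding results and densities appear in Ercan (2026) and arXiv:2612.43060. The use of long chords for lattice rounding goes back to Banaszczyk and Szarek (1997). The lower bound builds on the volume argument of Nair et al. (2004) and is akin to the rate-cost bounds of Kostina and Hassibi (2019). To our knowledge, the resulting two-sided estimates of the attractor size are new.

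Section 2 states the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the algorithm and Section 6 the examples.

### Notation

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $\mathbb B$ is the closed unit ball. For $P\succ0$, $|\xi|_P=(\xi^\top P\xi)^{1/2}$. Sums of sets are Minkowski sums. UGAS is meant as in Goebel et al. (2012), with complete maximal solutions. For a scalar or vector function $s$ of a complex variable, we write
$$\mathcal M_r(s)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|s(re^{i\omega})|\,d\omega\Big).$$

## 2. Problem Statement and Modeling

### 2.1 Problem setup

The plant is
$$\dot x_p=A_px_p+B_p\chi,\qquad \chi=\mathrm q_\Delta(u_p),$$
with $x_p\in\mathbb R^{n_p}$ and $u_p\in\mathbb R^{n_u}$. Channel $i$ of the quantizer maps $v$ to $\delta_i\,\mathrm{sign}(v)\lfloor|v|/\delta_i\rfloor$. Thus $\chi$ lies in the lattice $\Lambda=\delta_1\mathbb Z\times\dots\times\delta_{n_u}\mathbb Z$. The command $u_p$ is updated with period $T>0$. Any level is obtained by commanding the center of its cell, so we let the controller choose $\chi\in\Lambda$ directly.

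Put $\xi=(x_p,\chi)$, $A_d=e^{A_pT}$, $B_d=\int_0^Te^{A_pt}B_p\,dt$, and
$$A_{cl}=\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}A_d&B_d\\0&0\end{bmatrix},\qquad J=\begin{bmatrix}0\\I\end{bmatrix}.$$
Just after the sampling instants, the state obeys
$$\xi_{k+1}=E\xi_k+J\chi_{k+1}.\tag{1}$$
Size is measured by $|H\xi|$ for a given weight $H$. The choice in [FT] is $H=I$. Define
$$Q=\frac1T\int_0^Te^{A_{cl}^\top\tau}H^\top He^{A_{cl}\tau}\,d\tau .$$

**Assumption 1.** The pair $(A_d,B_d)$ is stabilizable, $A_d$ is not Schur stable, and $Q\succ0$.

If $A_d$ is Schur stable, the zero input already stabilizes the origin. The condition $Q\succ0$ holds for $H=I$, and for $H=[I\ \ 0]$ when $B_p$ has full column rank. We set
$$\beta=\max_{\tau\in[0,T],\ |\xi|_Q\le1}|He^{A_{cl}\tau}\xi|,\qquad h=\sum_{\mu}\max\{0,\ln|\mu|\},$$
where $\mu$ runs over the eigenvalues of $A_d$, with multiplicity. For $H=I$, applying $\max f\le\frac1T\int_0^T f+\int_0^T|f'|$ to $f(\tau)=|e^{A_{cl}\tau}\xi|^2$ gives
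$$\beta^2\le1+2T\|A_{cl}\|.\tag{2}$$

### 2.2 Hybrid modeling

As in [FT], a clock $\tau$ triggers the updates. With $\mathcal C=\mathbb R^{n_p}\times\Lambda\times[0,T]$, the closed loop is
$$\begin{cases}\dot\xi=A_{cl}\xi,\quad\dot\tau=1,&(\xi,\tau)\in\mathcal C,\\ x_p^+=x_p,\quad\chi^+\in\mathcal U(x_p),\quad\tau^+=0,&(\xi,\tau)\in\mathcal C,\ \tau=T.\end{cases}\tag{3}$$
The feedback $\mathcal U$ is required to have nonempty values in $\Lambda$ and a closed graph, and to be locally bounded. Then (3) meets the hybrid basic conditions, and its maximal solutions are complete. Moreover, (3) contains the Krasovskii regularization of every single-valued implementation of $\mathcal U$.

The *radius* $\rho(\mathcal A)$ of a compact set $\mathcal A$ is the maximum of $|H\xi|$ on $\mathcal A$. It accounts for the intersample behavior.

### 2.3 Achievable radii

We use a benchmark that refers to no controller structure. For $\mathcal S\subset\mathbb R^{n_p}\times\Lambda$, let $\mathcal S_\eta=\mathcal S+(\eta\mathbb B\times\{0\})$.

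**Definition 1.** A number $\rho>0$ is *achievable* if there are a nonempty compact set $\mathcal S\subset\mathbb R^{n_p}\times\Lambda$, $\eta>0$ and $N\ge1$ with the following property. From each $\xi_0\in\mathcal S_\eta$, some block of inputs $\chi_1,\dots,\chi_N\in\Lambda$ gives $\xi_N\in\mathcal S$ and $|\xi_k|_Q\le\rho$ for $0\le k\le N$. The infimum of the achievable numbers is denoted by $\rho^\star$.

By concatenating blocks, the bound $|\xi_k|_Q\le\rho$ can be kept for all $k$.

**Lemma 1.** *Consider any controller, possibly nonlinear and with a finite-dimensional internal state, that changes $\chi\in\Lambda$ only at clock resets. Suppose that it operates for all $t\geq0$ from any plant state. If it renders a compact subset $\mathcal A$ of the closed-loop state space UGAS, then $\rho(\mathcal A)\ge\rho^\star$.*

*Proof.* Let $\mathcal A_0$ be the part of $\mathcal A$ where $\tau=0$, and let $\mathcal S^0$ be its projection on $\xi$. These sets are compact, and nonempty by attractivity. Fix $\rho>\rho(\mathcal A)$.

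By stability, there is $\eta>0$ such that $|H\xi|\le\rho$ along all solutions that start from $\mathcal A_0$ with $x_p$ displaced by at most $2\eta$. Averaging over a period gives $|\xi_k|_Q\le\rho$. By uniform attractivity and compactness, these solutions satisfy $\xi_N\in\mathcal S^0_\eta$ for a common $N$. Hence $\rho$ is achievable with $\mathcal S=\mathcal S^0_\eta$. ∎

**Problem 1.** Find $\mathcal U$ and a compact set $\mathcal A\subset\mathcal C$ such that:

(a) $\{0\}\times[0,T]\subset\mathcal A$;

(b) $\mathcal A$ is UGAS for (3);

(c) $\rho(\mathcal A)/\rho^\star$ obeys an a priori bound.

Items (a) and (b) are the requirements of [FT].

## 3. Sufficient conditions for stability

Let $D=[d_1\cdots d_\nu]$ have linearly independent columns in $\Lambda$, with $(A_d,B_dD)$ stabilizable. For instance, $D=\mathrm{diag}(\delta_1,\dots,\delta_{n_u})$ qualifies. Write $B=JD=[b_1\cdots b_\nu]$.

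The pair $(E,B)$ is stabilizable. By linear-quadratic theory, the Riccati equation
$$X=Q+F^\top XF,\qquad F=E+BK,\qquad K=-(B^\top XB)^{-1}B^\top XE\tag{4}$$
has a solution $X\succeq Q$ with $F$ Schur stable. Furthermore, $|\xi_0|_X^2$ is the least value of $\sum_{k\ge0}|\xi_k|_Q^2$ along (1), over real inputs in the range of $D$. Set
$$\gamma^2=\mathrm{trace}(B^\top XB).$$
By (4), there is $\lambda\in(0,1)$ such that $|F\xi|_X\le\lambda|\xi|_X$ for all $\xi$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that a compact set $\mathcal K\ni0$ satisfies the covering condition*
$$E\mathcal K+B\mathbb R^\nu\subset\mathcal K+B\mathbb Z^\nu.\tag{5}$$
*Define*
$$V(\xi)=\min_{\bar\xi\in\mathcal K}|\xi-\bar\xi|_X,\qquad\mathcal U(x_p)=\operatorname*{argmin}_{\chi\in\Lambda}V(x_p,\chi).$$
*Then $\mathcal A=\{(\xi,\tau)\in\mathcal C:e^{-A_{cl}\tau}\xi\in\mathcal K\}$ satisfies (a) and (b), and $\rho(\mathcal A)\le\beta\max_{\xi\in\mathcal K}|\xi|_Q$.*

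*Proof.* Since $V$ is continuous and radially unbounded, $\mathcal U$ has the properties required in Section 2.2.

Write $\xi=\bar\xi+\zeta$ with $\bar\xi\in\mathcal K$ and $|\zeta|_X=V(\xi)$. By (5), there is $w\in\mathbb Z^\nu$ such that $E\bar\xi-BK\zeta+Bw\in\mathcal K$. Therefore $E\xi+Bw\in\mathcal K+F\zeta$. As $Dw\in\Lambda$, we get
$$\min_{\chi\in\Lambda}V(E\xi+J\chi)\le\lambda V(\xi).$$

It follows that $W(\xi,\tau)=V(e^{-A_{cl}\tau}\xi)$ is constant along flows and satisfies $W^+\le\lambda W$ at jumps. On the closed set $\mathcal C$, $W$ is continuous, radially unbounded, and zero exactly on $\mathcal A$. Hence it is bounded above and below by class-$\mathcal K_\infty$ functions of the distance to $\mathcal A$. Since $t\le(j+1)T$ on the domain of every solution, $\mathcal A$ is UGAS. Item (a) and the bound on the radius follow from the definitions. ∎

We now construct a small set satisfying (5). For a convex set $\mathcal Y$, let
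$$\Pi_b(\mathcal Y)=\big(\mathcal Y\cap(\mathcal Y-b)\big)+\mathbb Rb.$$
A point $\xi$ belongs to $\Pi_b(\mathcal Y)$ exactly when $\{t:\xi+tb\in\mathcal Y\}$ contains a closed interval of length one. With $\Pi=\Pi_{b_1}\circ\dots\circ\Pi_{b_\nu}$, consider the backward recursion (compare Blanchini and Miani, 2008)
$$\mathcal K_0=\{\xi:|\xi|_Q\le4\gamma\},\qquad\mathcal K_{j+1}=\{\xi\in\mathcal K_0:E\xi\in\Pi(\mathcal K_j)\}.\tag{6}$$
The next lemma, proved in Appendix A.1, prevents these sets from becoming empty.

**Lemma 2.** *Let $\gamma>0$, and let $G_k=[g_{k1}\cdots g_{km}]$, $k=1,\dots,N$, be real matrices such that*
$$\|G_k\|_F\le\gamma\ \text{ for all }k,\qquad\sum_k|g_{kl}|^2\le\gamma^2\ \text{ for all }l.$$
*Suppose that $Z_m=\{y\in\mathbb R^m:|G_ky|\le4\gamma\text{ for all }k\}$ is bounded. For $l=m,\dots,1$, let $Z_{l-1}$ be the set of $y\in\mathbb R^{l-1}$ for which $\{t:(y,t)\in Z_l\}$ has length at least one. Then $Z_0\subset\mathbb R^0$ is nonempty.*

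**Theorem 2.** *Under Assumption 1, the set $\mathcal K=\bigcap_j\mathcal K_j$ is compact and convex, contains the origin, and satisfies (5). Consequently, Theorem 1 yields a UGAS attractor with*
$$\rho(\mathcal A)\le4\beta\gamma.$$

*Proof.* If $\mathcal Y$ is compact and convex, each stage in the formation of $\Pi(\mathcal Y)$ is a compact convex set (possibly empty) plus a subspace. Hence the sets $\mathcal K_j$ are compact and convex. They decrease because $\Pi$ is monotone.

Each $\Pi_b$ commutes with translations, and a closed interval of length one contains an integer. Therefore
$$\Pi(\mathcal Y)+B\mathbb R^\nu=\Pi(\mathcal Y)\subset\mathcal Y+B\mathbb Z^\nu.\tag{7}$$
Take $\xi\in\mathcal K$ and $\theta\in\mathbb R^\nu$. By (7), for each $j$ there is $w_j\in\mathbb Z^\nu$ with $E\xi+B\theta+Bw_j\in\mathcal K_j$. The $w_j$ are bounded, so some value $w$ occurs infinitely often. Then $E\xi+B\theta+Bw\in\mathcal K$, which proves (5).

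It remains to show that $0\in\mathcal K_N$ for every $N$. For $y=(y_1,\dots,y_N)\in(\mathbb R^\nu)^N$, define
$$\xi_0=0,\qquad\xi_k=F\xi_{k-1}+By_k,\qquad G_ky=Q^{1/2}\xi_k.$$
Since $\sum_{j\ge0}\|Q^{1/2}F^jB\|_F^2=\gamma^2$, both inequalities in Lemma 2 hold, with $m=\nu N$. The set $Z_m$ is bounded because $B$ is injective. We claim that
$$(y_1,\dots,y_k)\in Z_{\nu k}\ \Longrightarrow\ \xi_k\in\mathcal K_{N-k}.$$

This is clear for $k=N$. Suppose it holds for some $k\ge1$. Eliminate the entries of $y_k$ one at a time, starting from the last. The definitions of $Z_l$ and $\Pi_b$ then give $F\xi_{k-1}\in\Pi(\mathcal K_{N-k})$ whenever $(y_1,\dots,y_{k-1})\in Z_{\nu(k-1)}$. By (7), the same inclusion holds for $E\xi_{k-1}$. Also $\xi_{k-1}\in\mathcal K_0$, because $(y_1,\dots,y_{k-1})$ extends to a point of $Z_m$. This proves the claim for $k-1$.

Since $Z_0$ is nonempty, the case $k=0$ gives $0\in\mathcal K_N$. ∎

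## 4. Necessary conditions on the attractor size

From now on, $D$ is selected as follows. List the nonzero $d\in\Lambda$ by increasing $|Jd|_Q$. Keep each vector that is linearly independent of those already kept, and stop as soon as $(A_d,B_dD)$ is stabilizable. For one input, we take $D=\delta:=\delta_1$.

Let $p(z)=\det(I-zA_d)$. For $d\in\mathbb R^{n_u}$, define
$$s_d(z)=p(z)Q^{1/2}(I-zE)^{-1}Jd=Q^{1/2}\begin{bmatrix}z\,\mathrm{adj}(I-zA_d)B_dd\\p(z)d\end{bmatrix}.$$
This is a polynomial of degree at most $n_p$. Put
$$\alpha=\max_{|\xi|_Q=1}|E\xi|_Q\ge1,\qquad\kappa=\sup_{d\ne0}\frac{\mathcal M_1(s_d)}{|Jd|_Q}.$$

**Theorem 3.** *Let Assumption 1 hold. Then $4\gamma\le c\rho^\star$, so that the attractor of Theorem 2 satisfies*
$$\rho^\star\le\rho(\mathcal A)\le c\,\beta\rho^\star,$$
*with any of the following values of $c$ whose hypothesis holds:*

| | Hypothesis | $c$ |
|---|---|---|
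| (i) | $n_u=1$, $h\ge\ln2$ | $18$ |
| (ii) | $n_u=1$, $0<h\le\ln2$ | $12\sqrt{\ln(1+4/h)/h}$ |
| (iii) | $n_u=1$ | $14\sqrt{n_p+1}$ |
| (iv) | any $n_u$ | $4(1+\alpha)\kappa\sqrt{n_u}$ |

*Moreover, $\kappa\le\alpha^{n_p}\sqrt{e(n_p+1)}$.*

*Proof.* The left inequality is Lemma 1. Let $\rho$ be achievable, with data $\mathcal S,\eta,N$. We show that $4\gamma\le c\rho$, using Lemma 3 in Appendix A.2.

For one input, write $s=s_\delta$. Lemma 3 gives $\gamma\le\mathcal M_1(s)$. Up to signs and the factor $\delta$, the entries of $Q^{-1/2}s(z)$ are the maximal minors of $[\,I-zA_d\ \ \ zB_d\,]$. By the Hautus test, $s$ has no zero in $|z|\le1$.

*Items (i) and (ii).* We count input words in two ways. Below, $c_1,c_2,c_3$ are positive constants independent of the word and of its length $k$.

Fix $\bar\xi\in\mathcal S$. For each $y$ with $|y|\le\eta$ in the unstable subspace of $A_d$, choose an input sequence from $\bar\xi+(y,0)$ that keeps $|\xi_j|_Q\le\rho$ for all $j$. Let $N_k$ be the number of distinct words $(\chi_1,\dots,\chi_k)$ so obtained. If $y$ and $y'$ share a word, then $|(A_d^k(y-y'),0)|_Q\le2\rho$. Each word therefore serves a set of outer volume at most $c_1e^{-hk}$ in that subspace, and
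$$N_k\ge c_2e^{hk}.\tag{8}$$

For one such word, put $w_j=\chi_j/\delta\in\mathbb Z$, $w(z)=\sum_{j=1}^kw_jz^j$ and $\hat\xi(z)=\sum_{j=0}^k\xi_jz^j$. By (1),
$$(I-zE)\hat\xi=J\delta w+\xi_0-z^{k+1}E\xi_k.$$
Multiplying by the polynomial matrix $pQ^{1/2}(I-zE)^{-1}$ gives $|s||w|\le|p||Q^{1/2}\hat\xi|+c_3$ on the unit circle. Fix $\epsilon>0$ and let $g=|s|/(|p|+\epsilon)$. By Parseval's identity, for the normalized measure on the circle,
$$\|gw\|_{L^2}\le\rho\sqrt{k+1}+c_3/\epsilon.$$

The function $g$ is continuous, positive and invariant under conjugation. Hence $g=g_0|\phi|$ almost everywhere, where $g_0=\mathcal M_1(g)$ and $\phi$ is a bounded outer function with real Taylor coefficients and $\phi(0)=1$. The $j$-th coefficient of $\phi w$ is $w_j-\theta_j$, where $\theta_j$ is a real linear function of $w_1,\dots,w_{j-1}$. Every counted word thus satisfies
$$\sum_{j=1}^k(w_j-\theta_j)^2\le R_k:=\big(\rho\sqrt{k+1}+c_3/\epsilon\big)^2/g_0^2.$$

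For $\sigma>0$, let $\vartheta(\sigma)=\sum_{l\in\mathbb Z}e^{-\sigma l^2}$. Poisson summation gives, for all real $\theta$,
$$\sum_{l\in\mathbb Z}e^{-\sigma(l-\theta)^2}\le\vartheta(\sigma)=\sqrt{\pi/\sigma}\;\vartheta(\pi^2/\sigma).$$
Sum $\exp\big(-\sigma\sum_j(w_j-\theta_j)^2\big)$ over $w_k$, then over $w_{k-1}$, and so on. This yields $N_k\le e^{\sigma R_k}\vartheta(\sigma)^k$.

Compare with (8), and let $k\to\infty$ and then $\epsilon\to0$. Since $g_0\to\mathcal M_1(s)/\mathcal M_1(p)\ge\gamma e^{-h}$, we obtain
$$h\le\sigma e^{2h}\rho^2/\gamma^2+\ln\vartheta(\sigma)\qquad\text{for all }\sigma>0.\tag{9}$$

If $h\ge\ln2$, choose $\sigma$ with $\sqrt{\pi/\sigma}=e^{h-1/2}/1.087$. Then $\sigma\le\pi$. As $\vartheta(\pi)<1.087$, we have $\ln\vartheta(\sigma)\le h-\frac12$. Hence (9) gives $\gamma\le1.087\sqrt{2\pi e}\,\rho<4.5\rho$, which is (i).

If $0<h\le\ln2$, choose $\sigma=\ln(1+4/h)$. Then $\ln\vartheta(\sigma)\le2/(e^\sigma-1)=h/2$. Hence (9) gives $\gamma^2\le8\sigma\rho^2/h$, which implies (ii).

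*Item (iii).* We first show that some point of $\mathcal S_\eta$ admits two distinct blocks. Only finitely many blocks occur, and each is valid on a closed subset of $\mathcal S_\eta$. Suppose that every point has exactly one. Then the block and $\chi_0$ are constant on each connected set $\mathcal Y\subset\mathcal S_\eta$.

Let $v$ be a left eigenvector of $A_d$ for an eigenvalue of modulus at least one. Call the supremum of $|v^*(x_p-x_p')|$ over pairs of points in $\mathcal Y$ the width of $\mathcal Y$. After $N$ steps, $\mathcal Y$ is mapped to a connected set $\mathcal Y'\subset\mathcal S$ whose width is no smaller. The set $\mathcal Y'_\eta\subset\mathcal S_\eta$ is connected. By the parallelogram law, its squared width exceeds that of $\mathcal Y'$ by at least a fixed positive amount. Iterating contradicts the boundedness of $\mathcal S_\eta$.

Extend the two distinct blocks to infinite sequences. Subtract the trajectories, and count time from the first disagreement. This gives a solution of (1) with $\tilde\xi_0=J\tilde\chi_0$, $|\tilde\chi_0|\ge\delta$ and $|\tilde\xi_k|_Q\le2\rho$. In the open unit disk,
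$$Q^{1/2}\sum_k\tilde\xi_kz^k=s(z)y(z),\qquad y(z)=\frac{\sum_k\tilde\chi_kz^k}{\delta\,p(z)}.$$
The left side is analytic and $s$ has no zero, so $y$ is analytic. Thus $\mathcal M_r(y)\ge|y(0)|\ge1$ for $r<1$. With $r^2=n_p/(n_p+1)$, Lemma 3 gives
$$\gamma\le r^{-n_p}\mathcal M_r(s)\le r^{-n_p}\mathcal M_r(sy)\le\frac{2\rho\,r^{-n_p}}{\sqrt{1-r^2}}\le2\sqrt{e(n_p+1)}\,\rho.$$
As $8\sqrt e<14$, item (iii) follows.

*Item (iv).* Let $\ell=|Jd_\nu|_Q$. By the choice of $D$, the lattice vectors with $|Jd|_Q<\ell$ do not span a stabilizing input subspace. So $A_d$ has a left eigenvector $v$, with eigenvalue $|\mu|\ge1$, such that $v^*B_dd=0$ for all those vectors.

By (1), every input of a block satisfies $|J\chi_k|_Q\le(1+\alpha)\rho$. Suppose that $(1+\alpha)\rho<\ell$. Then $\omega(\xi)=v^*(A_dx_p+B_d\chi)$ satisfies $\omega(\xi_{k+1})=\mu\,\omega(\xi_k)$ along every block. Hence $\max_{\mathcal S_\eta}|\omega|\le\max_{\mathcal S}|\omega|$. This is impossible, because $\omega$ depends nontrivially on $x_p$. Thus $\ell\le(1+\alpha)\rho$, and Lemma 3 gives
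$$\gamma^2\le\sum_i\mathcal M_1(s_{d_i})^2\le n_u\kappa^2(1+\alpha)^2\rho^2.$$

Finally, take $r^2=n_p/((n_p+1)\alpha^2)$. Then $p$ has no zero in $|z|\le r$, so $\mathcal M_r(p)=1$ and
$$\mathcal M_r(s_d)^2\le\sum_kr^{2k}|E^kJd|_Q^2\le(n_p+1)|Jd|_Q^2.$$
The bound on $\kappa$ follows from $\mathcal M_1(s_d)\le r^{-n_p}\mathcal M_r(s_d)$. ∎

Under fast sampling, the plant order disappears from item (iv) as well.

**Corollary 1.** *Fix the plant and $\Lambda$, and let Assumption 1 hold for all small $T$. Then $\limsup_{T\to0}\rho(\mathcal A)/\rho^\star$ is at most $8\sqrt{n_u}$ for $H=I$, and at most $42\sqrt{n_u}$ for $H=[I\ \ 0]$.*

*Proof.* For $H=I$, we have $Q\to I$, $\alpha\to1$ and $\beta\to1$. Also $s_d\to(0,(1-z)^{n_p}d)$, uniformly for $|d|=|z|=1$. Since $\mathcal M_1(1-z)=1$, we get $\limsup\kappa\le1$.

For $H=[I\ \ 0]$, the condition $Q\succ0$ makes $B_p$ injective, so we can use the coordinates $(x_p,v)$ with $v=TB_p\chi$. In the limit, $|\xi|_Q^2=\int_0^1|x_p+tv|^2dt$ and $E(x_p,v)=(x_p+v,0)$. Hence $\alpha\to2$ and $\beta\to2$. The polynomial $p(z)(I-zE)^{-1}(0,v)$ tends to $(1-z)^{n_p-1}(zv,(1-z)v)$. On the unit circle, its limiting $Q$-norm is at most $|1-z|^{n_p-1}|v|$, whereas that of $(0,v)$ is $|v|/\sqrt3$. Thus $\limsup\kappa\le\sqrt3$.

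Item (iv) gives both bounds. ∎

**Remark 1.** Theorem 2 need not give a smaller set than [FT] on every plant. The sector condition in [FT] exploits the dead zone of the quantizer, which (5) ignores. By Lemma 1 and Theorem 3, the resulting advantage never exceeds the factor $c\beta$.

## 5. Controller design

Recursion (6) can be stopped after finitely many steps, at an arbitrarily small cost.

**Algorithm 1.** *Input:* the plant, $\Lambda$, $T$, $H$, and a tolerance $\varepsilon>0$.

1. Select $D$ as in Section 4.
2. Solve (4), and compute $\gamma$ and $\lambda$. Set $\mathcal E=\{\xi:|\xi|_X\le\varepsilon\}$.
3. Iterate (6) until $\mathcal K_j\subset\mathcal K_{j+1}+(1-\lambda)\mathcal E$.
4. Return the feedback of Theorem 1 for the set $\mathcal K_j+\mathcal E$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 terminates. Its attractor satisfies (a), (b) and $\rho(\mathcal A)\le\beta(4\gamma+\varepsilon)$.*

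*Proof.* The sets $\mathcal K_j$ are compact, decreasing and contain the origin. They converge in the Hausdorff metric, so the test in Step 3 is eventually met. At that point, by (6) and (7),
$$E(\mathcal K_j+\mathcal E)+B\mathbb R^\nu\subset E\mathcal K_{j+1}+(2-\lambda)F\mathcal E+B\mathbb R^\nu\subset\mathcal K_j+\lambda(2-\lambda)\mathcal E+B\mathbb Z^\nu.$$
Since $\lambda(2-\lambda)\le1$, the set $\mathcal K_j+\mathcal E$ satisfies (5). Theorem 1 and $Q\preceq X$ conclude the proof. ∎

The guaranteed radius requires only $D$ and one Riccati equation. The feedback is more expensive. Each $\mathcal K_j$ is a projection of a set given by second-order cone constraints, but this description can grow exponentially with $j$.

## 6. Examples

With $G=\mathrm{diag}(I,0)$ and $\Delta=(\delta_1,\dots,\delta_{n_u})$, Theorem 1 of [FT] asks for a gain $L$, matrices $P\succ0$ and diagonal $S_1,S_2\succ0$, and $\varrho\in(0,1)$. They must satisfy $\Delta^\top S_1\Delta\le\varrho$ and, for all $(\xi,v)\ne0$,
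$$\big|e^{A_{cl}T}\big(G\xi+J(L\xi+v)\big)\big|_P^2<(1-\varrho)|\xi|_P^2+v^\top S_1v+2v^\top S_2(v+L\xi).\tag{10}$$
The feedback is $\chi^+=\mathrm q_\Delta(L\xi)$. For some value of $\tau$, the certified attractor contains all $\xi\in\mathbb R^{n_p}\times\Lambda$ with $|\xi|_P\le1$. The following result is proved in Appendix A.3.

**Proposition 2.** *Let $n_u=1$ and $h\ge\ln3$, and let all eigenvalues of $A_p$ have nonnegative real part. Then every attractor certified by Theorem 1 of [FT] contains a point with $|\chi|\ge\delta\big(e^h\sqrt{en_p/3}-1\big)$.*

**Example 1 (one input).** Take $T=\delta=1$, $H=I$, and
$$\dot x_i=x_{i+1}\quad(i<n_p),\qquad\dot x_{n_p}=(\ln3)\,x_{n_p}+\epsilon\chi,\qquad\epsilon>0.$$
The plant is controllable with real eigenvalues, so the sampled pair is controllable. Also $h=\ln3$. By Proposition 2, every attractor certified by [FT] has radius at least $\sqrt{3en_p}-1$, whatever the gain and multipliers.

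As $\epsilon\to0$, $|s_\delta|\to|p|$ uniformly on the unit circle, so $\limsup\gamma\le\mathcal M_1(p)=3$. Since $\|A_p\|<1.49$, (2) gives $\limsup\beta<2$. For each $n_p$ and all small $\epsilon$, Theorem 2 therefore gives $\rho(\mathcal A)<24$.

**Example 2 (two inputs).** Take $A_p=I_2$, $T=\ln2$, $\Lambda=\mathbb Z^2$, $H=[I\ \ 0]$ and
$$B_p=\begin{bmatrix}M+1&M\\M&M-1\end{bmatrix},$$
with $M$ a positive integer. Then $A_d=2I$, $B_d=B_p$ and $B_d\mathbb Z^2=\mathbb Z^2$. Hence the set
$$\mathcal K=\{\xi:|x_p|_\infty\le\tfrac12,\ |2x_p+B_p\chi|_\infty\le\tfrac12\}$$
satisfies (5) with $D=I$. Between samples, $x_p$ moves along a segment, so $\rho(\mathcal A)\le1/\sqrt2$.

Now let a linear feedback $\chi^+=\mathrm q_\Delta(L_1x_p+L_2\chi)$ have a compact attractor $\mathcal A'$ satisfying (a) and (b). The matrix $L_1$ is invertible, since otherwise solutions starting in its kernel with $\chi=0$ diverge. Let $y=L_1^{-1}(1,0)^\top$.

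The solution from $x_p=2^{-k}y$, $\chi=0$, $\tau=0$ applies zero input until $x_p=y$. One period later it reaches $2y+(M+1,M)^\top$. Letting $k\to\infty$, stability forces both plant states to occur in $\mathcal A'$. Hence $\rho(\mathcal A')\ge\sqrt2M/3$ for every linear gain, however it is certified.

## 7. Conclusion

For stabilizable sampled plants, a covering condition yields a UGAS attractor of radius at most $4\beta\gamma$. For one input and $h\ge\ln2$, this determines the smallest possible radius up to the factor $18\beta$, at any plant order. For weakly unstable or multi-input plants, the factors proved here depend on the plant and are not claimed to be sharp. Improving them, and reducing the cost of the feedback, remain open problems.

## Appendix A. Ancillary results

### A.1 Proof of Lemma 2

*Step 1: a density with small partial derivatives.* Put $r=4\gamma$ and $a_k(y)=|G_ky|^2/r^2$. Let $f$ be the probability density proportional to
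$$e^{-|y|^2/4}\prod_k(1-a_k(y))_+^2.$$
It is of class $C^1$ and vanishes outside $Z_m$. We show that $\int|\partial_lf|\le1$ for every $l$.

On the convex set $\{f>0\}$, let $U=-\ln f$. There $\partial_l^2f=\big((\partial_lU)^2-\partial_l^2U\big)f$, and $\partial_lf$ vanishes on the boundary. Integrating along lines gives $\int(\partial_lU)^2f=\int(\partial_l^2U)f$. Since $\partial_l^2a_k=2|g_{kl}|^2/r^2$ and $(\partial_la_k)^2\le4a_k|g_{kl}|^2/r^2$, we have
$$\partial_l^2U\le\frac12+\frac4{r^2}\sum_k|g_{kl}|^2\frac{1+a_k}{(1-a_k)^2}.$$

Let $\mathbb E_k$ denote expectation under the density obtained from $f$ by omitting the factor $(1-a_k)_+^2$ and normalizing. This density is $e^{-|y|^2/4}$ times an even log-concave function. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence its marginal in any unit direction is $e^{-t^2/4}$ times a function that is nonincreasing in $|t|$, and so has second moment at most 2. It follows that $\mathbb E_ka_k\le2\|G_k\|_F^2/r^2\le1/8$. By Jensen's inequality,
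$$\int_{f>0}\frac{1+a_k}{(1-a_k)^2}\,f=\frac{\mathbb E_k[(1+a_k)\mathbf 1_{a_k<1}]}{\mathbb E_k[(1-a_k)_+^2]}\le\frac{9/8}{49/64}=\frac{72}{49}.$$
Therefore $\int(\partial_lU)^2f\le\frac12+\frac{18}{49}<1$. The Cauchy–Schwarz inequality gives $\int|\partial_lf|\le1$.

*Step 2: symmetrization.* Let $\mathsf S_l$ denote Steiner symmetrization along $y_l$. It replaces each nonempty fiber in that direction by the centered closed interval of the same measure. It preserves compactness, volume, inclusion and convexity, and it commutes with sign changes of the other coordinates.

The set $Z^*=\mathsf S_1\cdots\mathsf S_mZ_m$ is thus convex and invariant under all coordinate sign changes. The section of $\mathsf S_lZ_l$ at $y_l=\frac12$ is $Z_{l-1}$. By induction, $Z_0$ is nonempty if and only if $(\frac12,\dots,\frac12)\in Z^*$.

Consider the compact set $\Gamma=\{(y,t):y\in Z_m,\ 0\le t\le f(y)\}$, which has volume one. Let $\mathsf P_i$ be the projection that deletes $y_i$. By Step 1,
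$$\mathrm{vol}(\mathsf P_i\Gamma)=\int\max_{y_i}f\le\tfrac12\int|\partial_if|\le\tfrac12,$$
where the first integral is over the coordinates other than $y_i$.

Symmetrization does not increase these volumes. Indeed, for any compact set $\Omega$, we have $\mathsf P_l\mathsf S_l\Omega=\mathsf P_l\Omega$. For $i\ne l$, we have $\mathsf P_i\mathsf S_l\Omega\subset\mathsf S_l\mathsf P_i\Omega$, because $\mathsf P_i$ maps each $y_l$-fiber of $\Omega$ isometrically into a $y_l$-fiber of $\mathsf P_i\Omega$.

Hence $\Gamma^*=\mathsf S_1\cdots\mathsf S_m\Gamma\subset Z^*\times\mathbb R$ has volume one, and each of its sections $\{y_i=\text{const}\}$ has volume at most $\frac12$. Let $(y,t)$ be uniformly distributed on $\Gamma^*$. Each $y_i$ has a density bounded by $\frac12$, so $\mathbb E|y_i|\ge\frac12$. By symmetry and convexity, $Z^*$ contains $(\mathbb E|y_1|,\dots,\mathbb E|y_m|)$, and therefore also $(\frac12,\dots,\frac12)$. ∎

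### A.2 Preliminaries on geometric means

By Jensen's formula, $\mathcal M_r(p)=\prod_\mu\max\{1,r|\mu|\}$, and in particular $\mathcal M_1(p)=e^h$. The first two items below are classical. Combining them at a radius close to one is a device familiar from proofs of Schäffer's $\sqrt{en}$ bound (see Nikolski, 2006).

**Lemma 3.**

1. *If $s=\sum_ks_kz^k$ is analytic near $|z|\le r$, then $|s(0)|\le\mathcal M_r(s)\le\big(\sum_k|s_k|^2r^{2k}\big)^{1/2}$.*
2. *If $s$ is a polynomial of degree at most $n$ and $0<r<1$, then $\mathcal M_1(s)\le r^{-n}\mathcal M_r(s)$.*
3. *For each column $d_i$ of $D$, $|b_i|_X\le\mathcal M_1(s_{d_i})$.*

*Proof.* The function $\ln|s|$ is subharmonic, so its circular means increase with the radius. This gives the first inequality in item 1. The second follows from Jensen's inequality and Parseval's identity. Item 2 is the same monotonicity, applied to $z^ns(1/z)$ at the radii $1$ and $1/r$.

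For item 3, let $s=s_{d_i}$ and $\epsilon>0$. By the Fejér–Riesz theorem, $|s|^2+\epsilon=c_\epsilon^2|\psi|^2$ on the unit circle, where $\psi$ is a real polynomial with $\psi(0)=1$ and no zero in $|z|\le1$. Moreover, $c_\epsilon=\mathcal M_1\big(\sqrt{|s|^2+\epsilon}\big)$.

Starting from $x_p=0$, apply the real inputs defined by $\sum_k\chi_kz^k=d_i\,p/\psi$. Then $\xi_0=b_i$ and $Q^{1/2}\sum_k\xi_kz^k=s/\psi$. The cost $\sum_k|\xi_k|_Q^2$ is therefore at most $c_\epsilon^2$. The optimality of $X$ gives $|b_i|_X\le c_\epsilon$, and we let $\epsilon\to0$. ∎

### A.3 Proof of Proposition 2

Put $S=S_1+2S_2$, $\theta=S_2/S\in(0,\frac12)$ and $L'=(1-\theta)L$. Write the applied input as $a=L\xi+v=L'\xi+v'$, and let $\xi^+=e^{A_{cl}T}(G\xi+Ja)$. Completing the square turns (10) into
$$|\xi^+|_P^2<(1-\varrho)|\xi|_P^2+Sv'^2-S\Big(\frac\theta{1-\theta}\Big)^2(L'\xi)^2,\qquad(\xi,v')\neq0.\tag{11}$$

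Taking $v'=0$ shows that $F'=e^{A_{cl}T}(G+JL')$ has spectral radius below $1/r$, where $r=(1-\varrho)^{-1/2}$. The transfer function from $v'$ to $a$ is
$$\Sigma(z)=\frac{p(z)}{\det(I-zF')}=\sum_ka_kz^k.$$
Its denominator has no zero in $|z|\le r$. All eigenvalues of $A_d$ have modulus at least one, so $\mathcal M_1(\Sigma)=e^h$ and $\mathcal M_r(\Sigma)=r^{n_p}e^h$.

Summing (11) along trajectories shows that the $\ell^2$ gain from $v'$ to $L'\xi=a-v'$ is at most $(1-\theta)/\theta$. Hence $|\Sigma|\le1/\theta$ on the unit circle, and $\theta\le e^{-h}\le\frac13$. It follows that
$$S=\frac{S_1}{1-2\theta}\le\frac{3\varrho}{\delta^2}.$$

Now start from $\xi=0$ and apply $v'_{N-k}=r^{2k}a_k$ for $0\le k\le N$. The final state has $\chi=\Sigma_N:=\sum_{k\le N}r^{2k}a_k^2$. By (11), it also satisfies $|\xi|_P^2\le S\Sigma_N$. Rescaling this state, letting $N\to\infty$ and using Lemma 3, we get
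$$\max_{|\xi|_P\le1}\chi^2\ge\frac{\mathcal M_r(\Sigma)^2}{S}\ge\frac{\delta^2e^{2h}}{3\varrho(1-\varrho)^{n_p}}\ge\frac{\delta^2e^{2h}\,e\,n_p}{3}.$$
The last step uses $(1-\varrho)^{-n_p}\ge e^{n_p\varrho}\ge e\,n_p\varrho$. The projection of the ellipsoid on $\chi$ is a symmetric interval, so restricting $\chi$ to $\delta\mathbb Z$ lowers the maximum of $|\chi|$ by at most $\delta$. ∎
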